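# SHARP LIMITS ON THE DUAL RESIDUAL IN AN INEXACT SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact SQP method of Byrd, Curtis, and Nocedal may increase its penalty parameter only when the dual residual is at most a multiple of the constraint violation $s$. We replace this bound by an arbitrary nondecreasing function $\omega(s)$ and determine exactly which guarantees survive. We assume bounded problem data, uniformly full rank Jacobians, and bounded Hessian approximations that are uniformly positive definite on the null spaces. Bounded penalty parameters, convergence of the primal-dual residual, and $O(\varepsilon^{-2})$ complexity are each guaranteed if and only if $\omega(s)=O(\sqrt s)$. The primal stationarity measure is guaranteed to tend to zero if and only if $\int_0^1\omega(s)^2\,ds/s<\infty$, and to do so along a subsequence if and only if $\omega(0+)=0$. For $\omega(s)=\beta s^p$ the worst-case iteration complexity is $\Theta(\varepsilon^{-\max\{2,1/p\}})$. All lower bounds are attained by unpreconditioned GMRES steps on smooth problems in at most three variables, with specially chosen, well-conditioned Hessian approximations.

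**Key words.** sequential quadratic programming, inexact linear system solvers, GMRES, penalty parameter, counterexamples, worst-case complexity

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 90C60

## 1. Introduction

We study how accurately a line search sequential quadratic programming (SQP) method must solve its linear systems when it is applied to

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are twice continuously differentiable.

In the method of Byrd, Curtis, and Nocedal [2], a Krylov solver is applied to the primal-dual Newton system until one of two tests is passed. The second test permits an increase of the penalty parameter. It requires the dual residual $\rho_k$ to satisfy

$$\|\rho_k\|\le\beta\|c(x_k)\|. \tag{1.2}$$

This is demanding near the feasible set, and it depends on the scaling of the problem. The authors of [2] point out the scale dependence, but keep (1.2) because it bounds the penalty parameter, and their convergence proof rests on that bound.

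We ask how far (1.2) can be relaxed. Suppose its right-hand side is replaced by $\omega(\|c(x_k)\|)$, with $\omega$ nondecreasing. Let $\chi_k$ be the primal stationarity measure defined in §2. Under Assumptions 3.1 there are three different thresholds.

| Guarantee for all runs | Necessary and sufficient condition |
|---|---|
| The penalty parameter is bounded | $\omega(s)=O(\sqrt s)$ as $s\downarrow0$ |
| The primal-dual optimality error tends to zero | $\omega(s)=O(\sqrt s)$ as $s\downarrow0$ |
| $\chi_k\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations | $\omega(s)=O(\sqrt s)$ as $s\downarrow0$ |
| $\lim\chi_k=0$ | $\int_0^1\omega(s)^2\,ds/s<\infty$ |
| $\liminf\chi_k=0$ | $\omega(0+)=0$ |

Thus the convergence theorem of [2] extends to the exponent $1/2$ and no further. Every exponent $0<p<1/2$ still gives primal stationarity, but the worst-case cost becomes $\Theta(\varepsilon^{-1/p})$. None of these guarantees needs the hypothesis of bounded multipliers made in [2].

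The negative results do not depend on the freedom to choose arbitrary residuals. Their steps are those returned by unpreconditioned GMRES [12], the solver used in [2]. One example also covers the inexact Newton stopping rule [10]. For every forcing constant in $(0,1/2]$, that rule can produce descent directions that satisfy the linearized constraints exactly and yet lead to a feasible nonstationary point.

Several related results should be mentioned. The bound (1.2) is retained by Berahas, Bollapragada, and Zhou [1], whose analysis also bounds the squared step error by a model reduction. Curtis, Nocedal, and Wächter [6] and Curtis, Robinson, and Zhou [8] instead compute a normal step separately and impose a condition on the tangential model. The estimate behind our square-root condition is close in spirit to theirs. Bounds of order $\varepsilon^{-2}$ are known for line search SQP with exact steps (Curtis, O'Neill, and Robinson [7]) and with inexact, decomposed steps (Smee and Roosta [14]). These works give sufficient conditions. We know of no earlier necessary conditions on the tolerance in (1.2), and of no tight bounds when inexactness makes the penalty parameter diverge. Our example of false convergence is in the tradition of Wächter and Biegler [15], but it has no inequality constraints and its limit is feasible.

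In §2 we state the algorithm, and in §3 we prove the positive results. Section 4 shows how to prescribe a GMRES step. The lower bounds are established in §5, and their scope is discussed in §6.

## 2. Outline of the Algorithm

Let $g=\nabla f$ and let $A$ be the Jacobian of $c$. Subscripts denote evaluation at the iterate $(x_k,\lambda_k)$. We put

$$h_k=g_k+A_k^T\lambda_k,\qquad s_k=\|c_k\|,\qquad \chi_k=\big(\|P_kg_k\|^2+s_k\big)^{1/2},$$

where $P_k$ is the orthogonal projector onto the null space of $A_k$. Note that $\|P_kg_k\|=\min_\lambda\|g_k+A_k^T\lambda\|\le\|h_k\|$. The relative weighting of the two terms in $\chi_k$ follows [7].

Given a symmetric matrix $W_k$, the residuals of a step $(d_k,\delta_k)$ are

$$\begin{bmatrix}\rho_k\\ r_k\end{bmatrix}=\begin{bmatrix}W_k&A_k^T\\ A_k&0\end{bmatrix}\begin{bmatrix}d_k\\ \delta_k\end{bmatrix}+\begin{bmatrix}h_k\\ c_k\end{bmatrix}. \tag{2.1}$$

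The merit function is $\phi(x;\pi)=f(x)+\pi\|c(x)\|$, and we define

$$q_k=\max\{\tfrac12d_k^TW_kd_k,0\},\qquad \Delta_k(\pi)=-g_k^Td_k+\pi(s_k-\|r_k\|). \tag{2.2}$$

Fix $\kappa,\theta,\tau,\eta\in(0,1)$ and $\pi_{-1}>0$, and let $\sigma=\tau(1-\theta)$. The model reduction condition of [2] is

$$\Delta_k(\pi)\ge q_k+\sigma\pi\max\{s_k,\|r_k\|-s_k\}. \tag{2.3}$$

Throughout, $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing. We set $\omega(0)=0$ and write $\omega(0+)$ for the right limit at zero.

**Termination Test I.** *Condition (2.3) holds with $\pi=\pi_{k-1}$, and*

$$\|(\rho_k,r_k)\|\le\kappa\|(h_k,c_k)\|. \tag{2.4}$$

**Termination Test II.** *We have $s_k>0$ and*

$$\|r_k\|\le\theta s_k,\qquad \|\rho_k\|\le\omega(s_k). \tag{2.5}$$

For a step that passes Test II, let

$$\pi_k^{trial}=\frac{g_k^Td_k+q_k}{(1-\tau)(s_k-\|r_k\|)}. \tag{2.6}$$

**Algorithm A($\omega$).** Given $(x_0,\lambda_0)$, repeat for $k=0,1,2,\dots$

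1. Choose $W_k$ and compute a step that passes Test I or Test II.
2. If Test II holds and $\pi_k^{trial}>\pi_{k-1}$, set $\pi_k=\pi_k^{trial}+10^{-4}$. Otherwise set $\pi_k=\pi_{k-1}$.
3. With $\Delta_k=\Delta_k(\pi_k)$, let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha\Delta_k. \tag{2.7}$$
4. Set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)+\alpha_k(d_k,\delta_k)$.

The choice $\omega(s)=\beta s$ gives Algorithm A of [2]. Every accepted step satisfies (2.3) with $\pi=\pi_k$, since after Test II we have $\Delta_k-q_k\ge\tau\pi_k(s_k-\|r_k\|)\ge\sigma\pi_ks_k$. Consequently

$$\Delta_k\ge\sigma\pi_ks_k\qquad\text{and}\qquad \Delta_k\ge q_k+\tfrac13\sigma\pi_k(s_k+\|r_k\|). \tag{2.8}$$

A *run* is an infinite sequence generated by the algorithm. In a *GMRES run*, every step is the first iterate of unpreconditioned GMRES, started from zero in exact arithmetic, that passes one of the tests. Such an iterate exists if $A_k$ has full row rank and $W_k$ is positive definite on its null space. Indeed, GMRES then reaches the exact solution, which passes Test II if $s_k>0$ and Test I if $s_k=0$. By symmetry, MINRES generates the same iterates.

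*Notation.* All norms are Euclidean. We write $\phi_k=\phi(x_k;\pi_k)$ and $\bar\kappa=1-\kappa$, and call $k$ an *update* if $\pi_k>\pi_{k-1}$. We decompose $d_k=u_k+v_k$ with $u_k=P_kd_k$. The index $k$ is sometimes dropped within proofs.

## 3. Global Analysis

All runs in this section are subject to the following conditions.

**Assumptions 3.1.** *There is a constant $M\ge1$ such that, for all $k$:*

*(a) $x_k$ and $x_k+d_k$ lie in a fixed convex set $\Omega$ on which $g$ and $A$ are $M$-Lipschitz;*

*(b) $|f_k|$, $\|g_k\|$, $s_k$, $\|A_k\|$, $\|W_k\|$, and $\|\lambda_0\|$ are at most $M$;*

*(c) $A_k$ has full row rank, with smallest singular value at least $1/M$;*

*(d) $u^TW_ku\ge\|u\|^2/M$ whenever $A_ku=0$.*

These are essentially the assumptions of [2], without boundedness of $\{\lambda_k\}$. The letter $C$ denotes positive constants that depend only on $M$, $\omega$, and the parameters of the algorithm. Its value may change from line to line.

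We begin with the lengths of the steps.

**Lemma 3.2.** *For all $k$,*

$$\|v_k\|\le M(s_k+\|r_k\|)\le C\Delta_k,\qquad \|d_k\|^2\le C(\Delta_k+\|v_k\|^2). \tag{3.1}$$

*In particular, $\|d_k\|\le C(\sqrt{\Delta_k}+\Delta_k)$. The line search terminates, and either $\alpha_k=1$ or $0<\Delta_k\le C\alpha_k\pi_k\|d_k\|^2$.*

*Proof.* The bounds on $v$ follow from $Av=r-c$ and (2.8). Also

$$\|u\|^2/M\le u^TWu\le2q+2M\|u\|\|v\|+M\|v\|^2,$$

so $\|u\|^2\le C(q+\|v\|^2)$. This proves (3.1). If $\Delta_k=0$, then $d=0$ and $\alpha_k=1$. Otherwise we use Taylor's theorem, which gives

$$\phi(x+\alpha d;\pi)-\phi(x;\pi)\le-\alpha\Delta_k+\tfrac12M(1+\pi)\alpha^2\|d\|^2\qquad(0\le\alpha\le1).$$

Small steplengths are therefore accepted, and rejection of $2\alpha_k$ implies $(1-\eta)\Delta_k<M(1+\pi_k)\alpha_k\|d\|^2$. ∎

The next estimate is the source of all three thresholds. It limits the size of an update, and it shows that large updates occur only where $\chi_k$ is small relative to the tolerance.

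**Lemma 3.3.** *There is a constant $\bar\pi$ such that every update $k$ with $\pi_k\ge\bar\pi$ satisfies*

$$\pi_ks_k+\chi_k^2\le\bar\pi\,\omega(s_k)^2. \tag{3.2}$$

*Moreover, $\pi_ks_k\le C$ for all $k$.*

*Proof.* At an update Test II holds, so $\|v\|\le2Ms$. By (2.1), $Pg=P(\rho-Wd)$, and hence $g^Tu=\rho^Tu-u^TWu-u^TWv$. Since $q\le\frac12u^TWu+M\|u\|\|v\|+\frac12M\|v\|^2$ and $s\le M$,

$$\begin{aligned}g^Td+q&\le-\frac{\|u\|^2}{2M}+(\|\rho\|+2M\|v\|)\|u\|+M\|v\|+\tfrac12M\|v\|^2\\&\le-\frac{\|u\|^2}{4M}+C(\|\rho\|^2+s).\end{aligned}$$

The left-hand side is at least $(1-\tau)(1-\theta)s\,\pi^{trial}_k>0$. Thus $\pi_ks$ and $\|u\|^2$ are both at most $C(\|\rho\|^2+s)$, and the same then holds for $\|Pg\|^2$. So, for a suitable $\bar\pi$, every update satisfies

$$\pi_ks_k+\chi_k^2\le\tfrac12\bar\pi\big(\omega(s_k)^2+s_k\big).$$

If $\pi_k\ge\bar\pi$, the last term can be absorbed on the left, which gives (3.2).

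The same inequality gives $\phi_k\le C$ at every update, and hence also at $k=0$. At all other iterations $\phi_k\le\phi_{k-1}$. Therefore $\pi_ks_k=\phi_k-f_k\le C$ for all $k$. ∎

An update raises the merit function. The total increase is controlled by the condition

$$\int_0^1\frac{\omega(s)^2}{s}\,ds<\infty. \tag{3.3}$$

Since $\omega$ is monotone, (3.3) is equivalent to summability of $\omega^2$ along any one geometric sequence tending to zero. It implies $\omega(0+)=0$.

**Lemma 3.4.** *If $\{\pi_k\}$ is bounded or (3.3) holds, then $\{\phi_k\}$ converges and $\sum_k\alpha_k\Delta_k<\infty$. Under (3.3), $\sum_k\alpha_k\Delta_k\le C$.*

*Proof.* By (2.7),

$$\eta\alpha_k\Delta_k\le\phi_k-\phi_{k+1}+(\pi_{k+1}-\pi_k)s_{k+1}. \tag{3.4}$$

As $|\phi_k|\le C$, it suffices to bound $E=\sum_k(\pi_k-\pi_{k-1})s_k$. Clearly $E\le M\sup_k\pi_k$.

Now assume (3.3). Updates with $\pi_k<\bar\pi$ contribute at most $M\bar\pi$ to $E$. Group the other updates by the integer $j\ge0$ for which $2^{-j-1}M<s_k\le2^{-j}M$. In group $j$, (3.2) gives

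$$\pi_k\le\bar\pi\,\omega(2^{-j}M)^2\,2^{j+1}/M.$$

The intervals $(\pi_{k-1},\pi_k]$ are disjoint, so their total length within the group obeys the same bound. Hence $E\le M\bar\pi+2\bar\pi\sum_j\omega(2^{-j}M)^2\le C$. ∎

We turn to the multipliers. By (2.1),

$$g_k+A_k^T\lambda_{k+1}=(1-\alpha_k)h_k+\alpha_k(\rho_k-W_kd_k). \tag{3.5}$$

Either test implies $\|\rho_k\|\le\kappa\|h_k\|+s_k+\omega(s_k)$. Lipschitz continuity of $g$ and $A$ then yields

$$\|h_{k+1}\|\le(1-\bar\kappa\alpha_k)\|h_k\|+\alpha_k\big(s_k+\omega(s_k)\big)+M\alpha_k\|d_k\|(2+\|\lambda_{k+1}\|). \tag{3.6}$$

**Lemma 3.5.** *If $\sum_k\alpha_k\Delta_k\le B<\infty$, then $\|\lambda_k\|\le C_B$ for all $k$. Here $C_B$ denotes a constant that may also depend on $B$.*

*Proof.* Let $Y_k=1+\|h_k\|$. Lemma 3.2 gives $\alpha_k\|d_k\|\le C_B$, so (3.5) and Assumption 3.1(c) give $\|\lambda_{k+1}\|\le C_BY_k$. By (3.6),

$$Y_{k+1}\le(1-\bar\kappa\alpha_k+C_B\alpha_k\|d_k\|)Y_k+C\alpha_k.$$

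Lemma 3.2 and Young's inequality give $C_B\|d_k\|\le\bar\kappa/2+C_B'\Delta_k$. Therefore

$$Y_{k+1}\le(1+C_B'\alpha_k\Delta_k)\max\{Y_k,2C/\bar\kappa\},$$

and so $Y_k\le e^{C_B'B}\max\{Y_0,2C/\bar\kappa\}$. Finally, $\|\lambda_k\|\le M(\|h_k\|+M)$. ∎

**Lemma 3.6.** *Suppose $\|\lambda_k\|\le\Lambda$ for all $k$. With constants $C_\Lambda$ that may also depend on $\Lambda$, we have $\|d_k\|^2\le C_\Lambda\Delta_k$, $\alpha_k\pi_k\ge1/C_\Lambda$, and*

$$\|h_{k+1}\|^2\le(1-\bar\kappa\alpha_k)\|h_k\|^2+C_\Lambda\alpha_k\big(\Delta_k+\omega(s_k)^2\big). \tag{3.7}$$

*Proof.* Either test now bounds $\|r_k\|$. By (3.1), $\|v_k\|$ is bounded and $\|v_k\|^2\le C_\Lambda\Delta_k$. The first two claims follow from Lemma 3.2. Since $s_k\le\sqrt{Ms_k}\le C\sqrt{\Delta_k}$, inequality (3.6) gives

$$\|h_{k+1}\|\le(1-\bar\kappa\alpha_k)\|h_k\|+\bar\kappa\alpha_kC_\Lambda\big(\sqrt{\Delta_k}+\omega(s_k)\big).$$

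Convexity of the square yields (3.7). ∎

**Lemma 3.7.** *Suppose $\omega(0+)=0$.*

*(a) If $\{\pi_k\}$ is bounded, then $\{\lambda_k\}$ is bounded and $(h_k,c_k)\to0$.*

*(b) If $\{\pi_k\}$ is unbounded, then $s_k\to0$, and $\pi_ks_k+\chi_k^2\to0$ along the updates.*

*(c) If $\{\lambda_k\}$ is bounded and $\{\phi_k\}$ converges, then $\chi_k\to0$.*

*Proof.* (a) By Lemmas 3.4–3.6, the multipliers are bounded and $\inf_k\alpha_k>0$. Hence $\Delta_k\to0$, so $s_k\to0$, and (3.7) gives $h_k\to0$.

(b) This follows from $s_k\le C/\pi_k$ and (3.2).

(c) By (a) we may assume $\pi_k\to\infty$. For large $k$, let $j=j(k)$ be the last update not exceeding $k$. Then $j\to\infty$, and $\chi_j\to0$ by (b). Put

$$T_k=\sum_{i=j}^{k-1}\alpha_i,\qquad B_k=\sum_{i=j}^{k-1}\alpha_i\Delta_i.$$

By (3.4), $\eta B_k\le\phi_j-\phi_k\to0$. Lemma 3.6 and the Cauchy–Schwarz inequality give $\|x_k-x_j\|\le C_\Lambda\sqrt{T_kB_k}$. The least-squares multiplier at $x_j$ has norm at most $M^2$. Using it at $x_k$, we obtain

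$$\|P_kg_k\|\le\chi_j+C_\Lambda\sqrt{T_kB_k}.$$

On the other hand, iterating (3.7) from $j$ to $k$ gives

$$\|P_kg_k\|^2\le\|h_k\|^2\le C_\Lambda\Big(e^{-\bar\kappa T_k}+B_k+\sup_{i\ge j}\omega(s_i)^2\Big).$$

Fix $T>0$. Use the first bound when $T_k\le T$ and the second otherwise. Then $\limsup_k\|P_kg_k\|^2\le C_\Lambda e^{-\bar\kappa T}$, and $T$ is arbitrary. ∎

We can now state the convergence results.

**Theorem 3.8.** *Under Assumptions 3.1, the following hold.*

*(a) If $\omega(s)=O(\sqrt s)$ as $s\downarrow0$, then $\{\pi_k\}$ and $\{\lambda_k\}$ are bounded and $(h_k,c_k)\to0$.*

*(b) If (3.3) holds, then $\{\lambda_k\}$ is bounded and $\chi_k\to0$.*

*(c) If $\omega(0+)=0$, then $\liminf_k\chi_k=0$.*

*(d) If $\omega(0+)=0$, the sequence $\{(x_k,\lambda_k)\}$ is bounded, and $f,c$ are of class $C^{\max\{2,n-t\}}$, then $\chi_k\to0$.*

*Proof.* In (a), $\omega(s)^2/s$ is bounded on $(0,M]$, so (3.2) bounds $\{\pi_k\}$ and Lemma 3.7(a) applies. Part (b) follows from Lemmas 3.4, 3.5, and 3.7(c). Part (c) follows from Lemma 3.7(a),(b).

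For (d), it suffices to show that $\{\phi_k\}$ converges when $\pi_k\to\infty$. We use a level-crossing argument familiar from perturbed gradient methods; see, e.g., [9]. Suppose $\liminf\phi_k<y<\limsup\phi_k$. Infinitely many $k$ satisfy $\phi_{k-1}<y\le\phi_k$. These indices are updates, and

$$f_k\le\phi_{k-1}<y\le f_k+\pi_ks_k.$$

By Lemma 3.7(b), $f_k\to y$ and $\chi_k\to0$ along them. Passing to a limit point shows that $y$ is a critical value of $f$ on the $(n-t)$-dimensional manifold $\{x:c(x)=0,\ \operatorname{rank}A(x)=t\}$.

Sard's theorem [13] states that a real $C^m$ function on a $C^m$ manifold of dimension at most $m$, with $m\geq 1$, has a null set of critical values. So there cannot be an interval of such $y$. ∎

To measure complexity, fix $M$ and let $N(\varepsilon)$ be the supremum of $\inf\{k:\chi_k\le\varepsilon\}$ over all problems and runs satisfying Assumptions 3.1 with this $M$. Define

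$$\Pi(\varepsilon)=\sup\Big(\{1\}\cup\Big\{\frac{\omega(s)^2}{s}:0<s\le1,\ \omega(s)\ge\varepsilon\Big\}\Big).$$

**Theorem 3.9.** *If (3.3) holds, there are constants $C,\gamma>0$ such that $N(\varepsilon)\le C\varepsilon^{-2}\,\Pi(\gamma\varepsilon)$ for all $\varepsilon\in(0,1)$.*

*Proof.* By Lemmas 3.4 and 3.5, $\sum_k\alpha_k\Delta_k\le C$ and $\|\lambda_k\|+\|h_k\|\le C$. Suppose $\chi_k>\varepsilon$ for all $k<N$. Take $0<\gamma\le\bar\pi^{-1/2}$ and write $\Pi=\Pi(\gamma\varepsilon)$. With $C$ independent of $\gamma$,

$$\omega(s)\ge\gamma\varepsilon\ \text{ and }\ 0<s\le M\quad\Longrightarrow\quad\omega(s)^2\le C\Pi s. \tag{3.8}$$

At an update $k<N$ with $\pi_k\ge\bar\pi$, (3.2) gives $\omega(s_k)\ge\gamma\varepsilon$, and then $\pi_k\le C\Pi$. Hence $\pi_k\le C\Pi$ for all $k<N$. From (3.8) and (2.8) we also have

$$\pi_k\omega(s_k)^2\le\pi_k\gamma^2\varepsilon^2+C\Pi\Delta_k.$$

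Multiply (3.7) by $\pi_k$ and sum over $k<N$. Since $\{\pi_k\}$ is nondecreasing, summation by parts gives

$$\sum_{k<N}\pi_k(\|h_k\|^2-\|h_{k+1}\|^2)\le\pi_{N-1}\sup_k\|h_k\|^2\le C\Pi.$$

In addition, $\sum_k\alpha_k\pi_ks_k\le C$ by (2.8). With $S=\sum_{k<N}\alpha_k\pi_k$ we obtain

$$\varepsilon^2S\le\sum_{k<N}\alpha_k\pi_k(\|h_k\|^2+s_k)\le C\Pi+C\gamma^2\varepsilon^2S.$$

Choose $\gamma$ so that $C\gamma^2\le\frac12$. Then $S\le2C\Pi\varepsilon^{-2}$, while $S\ge N/C$ by Lemma 3.6. ∎

## 4. Step Computation by GMRES

Our examples need GMRES to return prescribed steps. Greenbaum, Pták, and Strakoš [11] construct matrices that produce prescribed residual norms. Here we must prescribe the primal step itself, and only the block $W_k$ is at our disposal. This is possible when the gradient of the Lagrangian is nearly normal to the constraint.

**Lemma 4.1.** *There is $\nu\in(0,1)$, depending only on $\kappa$, with the following property. Let $e_1,e_2$ be an orthonormal basis of $\mathbb R^2$. Let $A=ae_2^T$, $c=s>0$, $h=h^1e_1+h^2e_2$, and $D>0$ satisfy*

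$$|a-1|\le\nu,\qquad \max\{D,s\}\le\nu|h^2|,\qquad -3\le h^1/D\le\tfrac12,$$

*and suppose $\|g\|\le\pi_{-1}/2$. Then there is a symmetric matrix $W$ with eigenvalues in $[\frac14,\frac{17}4]$ such that:*

*(a) the zeroth and first GMRES iterates pass neither test, for any $\omega$ and any $\pi\ge\pi_{-1}$, and their residual norms exceed $\frac12\|(h,c)\|$;*

*(b) the second GMRES iterate satisfies (2.4) and*

$$d=De_1-(s/a)e_2,\qquad r=0,\qquad\|\rho\|\le2D,\qquad|\delta+h^2|\le\tfrac14|h^2|.$$

*Proof.* Superscripts on $h$ and $p$ denote coordinates in the given basis. GMRES iterates scale linearly with the right-hand side, so we divide $h$, $s$, and $D$ by $h^2$, possibly changing signs. Then $h=(\psi D,1)$ with $\psi\in[-3,\frac12]$, $0<|D|\le\nu$, and $|s|\le\nu$. All $O(\nu)$ terms below have absolute constants.

For a parameter $y\in[\frac12,2]$, put

$$p=h-yDe_1,\qquad \mu=\frac{\|p\|^2+a^2-as}{h^Tp}=2+O(\nu),$$

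and define the symmetric matrix $W$ by

$$W_{11}=(\mu-1)(1-\psi/y),\qquad W_{12}=p^1-W_{11}h^1,\qquad W_{22}=1-as-W_{12}h^1.$$

We claim that

$$Wh=p-as\,e_2,\qquad Wp=\mu p-a^2e_2. \tag{4.1}$$

The first identity holds by definition. In the second, the first coordinates agree because

$$W_{11}p^1+W_{12}=p^1-yDW_{11}=\mu p^1.$$

The inner products with $h$ also agree, because

$$h^TWp=p^TWh=\|p\|^2-as=\mu h^Tp-a^2.$$

Since $e_1$ and $h$ span $\mathbb R^2$, (4.1) follows.

Let $K$ be the matrix in (2.1) and let $z=(h,s)$. By (4.1), $Kz=(p,a)$ and $K^2z=(\mu p,a)$. The step $y_1z+y_2Kz$ therefore has residuals

$$\rho=h+(y_1+\mu y_2)p,\qquad r=s+a(y_1+y_2).$$

As $\mu\ne1$, the two blocks can be minimized independently. The second GMRES iterate thus has

$$y_1+y_2=-s/a,\qquad y_1+\mu y_2=-h^Tp/\|p\|^2.$$

Hence $r=0$, $\|\rho\|\le\|h-p\|\le2|D|$, and $y_2=-1+O(\nu)$. The step is

$$d=-(s/a)h-y_2yDe_1,\qquad \delta=y_1s+y_2a=-1+O(\nu).$$

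The second coordinate of $d$ is $-s/a$. Its first coordinate is $D(y+O(\nu))$ and depends continuously on $y$. By the intermediate value theorem it equals $D$ for some $y=1+O(\nu)$. For this $y$,

$$W=\operatorname{diag}(1-\psi,1)+O(\nu).$$

Taking $\nu\le\kappa/2$ small enough proves the eigenvalue bounds and (b).

The zeroth iterate has residual $(h,c)$ and fails both tests. The first iterate is $-y_0z$, where $y_0=z^TKz/\|Kz\|^2=\frac12+O(\nu)$. In the original scaling, each of $\|d\|$, $\|\rho\|$, and $|r|$ equals $(\frac12+O(\nu))|h^2|$ for this iterate. Its relative residual is thus $1/\sqrt2+O(\nu)$. Also $|r|>s$, so Test II fails. Test I fails because

$$\Delta(\pi)\le\|g\|\|d\|+\pi(s-|r|)\le\pi|h^2|\big(\tfrac14-\tfrac12+O(\nu)\big)<0.\qquad∎$$

## 5. Three Examples

The parameters of the algorithm remain arbitrary, and $\nu$ is the constant of Lemma 4.1. In every GMRES run below, the functions are of class $C^\infty$ and the eigenvalues of $W_k$ lie in $[\frac14,5]$.

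### 5.1. Vanishing Steplengths

Consider the problem

$$\min_{(\xi,\zeta)\in\mathbb R^2}\ \tfrac12\xi^2\quad\text{s.t.}\quad\zeta-\xi^2=0. \tag{5.1}$$

The constraint gradient never vanishes. The only stationary point is the origin, which has multiplier zero and satisfies the second-order sufficient condition.

**Theorem 5.1.** *In each of the following cases there is a GMRES run on (5.1) that satisfies Assumptions 3.1, has bounded iterates and multipliers, and has $r_k=0$, $\frac12\le\|h_k\|\le2$, and $\pi_k\to\infty$.*

*(a) If $\limsup_{s\downarrow0}\omega(s)/\sqrt s=\infty$, the run can be chosen so that $x_k$ tends to the solution.*

*(b) If $\omega(0+)>0$, the run can be chosen so that $x_k$ tends to a feasible nonstationary point.*

*Proof.* We define the sequence first, and then verify that the algorithm generates it. Let $\alpha_0$ be a sufficiently small power of two, and put $\alpha_k=2^{-k}\alpha_0$. Choose $\alpha_0\ge b_0\ge b_1\ge\dots>0$ so that

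$$s_k=(\alpha_kb_k)^2\quad\text{satisfies}\quad\omega(s_k)\ge4b_k.$$

In case (a), this asks for $\omega(s_k)/\sqrt{s_k}\ge4/\alpha_k$ and can be arranged recursively. We then set $\xi_\infty=0$. In case (b), we take $b_k\equiv\min\{\alpha_0,\omega(0+)/4\}$ and $\xi_\infty=\alpha_0b_0$. Define

$$\ell_k=\sqrt{(1-\alpha_k)s_k-s_{k+1}},\qquad \xi_k=\xi_\infty-\sum_{j\ge k}\ell_j,$$

$$x_k=(\xi_k,\ \xi_k^2+s_k),\qquad d_k=\frac{\ell_k}{\alpha_k}(1,2\xi_k)-(0,s_k).$$

Then $c_k=s_k$, $A_kd_k=-c_k$, and $x_{k+1}=x_k+\alpha_kd_k$. Since $s_{k+1}\le s_k/4$, in both cases

$$\tfrac23s_k\le\ell_k^2\le s_k,\qquad \xi_k\ge-2\sqrt{s_k},\qquad|\xi_k|\le2\alpha_0b_k. \tag{5.2}$$

*The step.* Let $\lambda_0=-1$, and suppose inductively that $\lambda_k\in[-1,-\frac12]$. Put

$$a=\sqrt{1+4\xi_k^2},\qquad e_1=(1,2\xi_k)/a,\qquad e_2=(-2\xi_k,1)/a.$$

Then $A_k=ae_2^T$, and

$$h^1=\xi_k/a,\qquad h^2=a\lambda_k-2\xi_k^2/a,\qquad D:=e_1^Td_k=\frac{a\ell_k}{\alpha_k}-\frac{2\xi_ks_k}{a}\in[\tfrac12b_k,2b_k].$$

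By (5.2), the hypotheses of Lemma 4.1 hold once $\alpha_0$ is small, uniformly in $k$. Choose $W_k$ by that lemma. The second GMRES iterate has primal part $d_k$, with $r_k=0$ and $\|\rho_k\|\le4b_k\le\omega(s_k)$. It passes Test II, and no earlier iterate passes a test.

Moreover, $0\le-\delta_k/\lambda_k\le2$. So, with steplength $\alpha_k$, we have $\lambda_{k+1}/\lambda_k\in[1-2\alpha_k,1]$. Since $\prod_k(1-2\alpha_k)\ge1-4\alpha_0\ge\frac12$, the multipliers remain in $[-1,-\frac12]$.

*The penalty parameter.* We have $q_k\ge D^2/8\ge b_k^2/32$ and $g_k^Td_k\ge-2\alpha_0b_k^2$. For $\alpha_0\le2^{-7}$ it follows that

$$\pi_k\ge\pi_k^{trial}\ge\frac{b_k^2}{64s_k}=\frac1{64\alpha_k^2}\ge4.$$

In particular, $\pi_k\to\infty$.

*The line search.* Along the step,

$$c(x_k+\alpha d_k)=(1-\alpha)s_k-(\alpha/\alpha_k)^2\ell_k^2.$$

For $2\alpha_k\le\alpha\le1$, this is at most $-\frac53s_k$. The step increases $\xi$, so by (5.2) it lowers $f$ by at most $2s_k$. The merit function therefore rises by at least $(\frac23\pi_k-2)s_k>0$, and $\alpha$ is rejected. At $\alpha=\alpha_k$, the change in the merit function is

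$$\xi_k\ell_k+\tfrac12\ell_k^2-\pi_k(\alpha_ks_k+\ell_k^2)=-\alpha_k\Delta_k-(\pi_k-\tfrac12)\ell_k^2,$$

so $\alpha_k$ is accepted. This completes the induction.

Finally, $x_k\to(\xi_\infty,\xi_\infty^2)$, and $h_k=(\xi_k(1-2\lambda_k),\lambda_k)$ has norm in $[\frac12,2]$. All iterates and trial points lie in a compact set, so Assumptions 3.1 hold. ∎

The same primal iterates also occur with exact Hessians, if the steps need not come from GMRES. Take $W_k=\operatorname{diag}(1-2\lambda_k,0)$ and $\delta_k=-\lambda_k$. Then

$$\rho_k=\big((1-2\lambda_k)\ell_k/\alpha_k+\xi_k,\ 0\big),$$

and the bounds $\|\rho_k\|\le4b_k$ and $q_k\ge b_k^2/32$ remain valid.

The example rules out two natural replacements for (1.2).

**Corollary 5.2.** *Each of the following variants has a run on (5.1) that satisfies Assumptions 3.1 and converges to a feasible nonstationary point.*

*(a) GMRES is stopped as soon as (2.4) holds, for any fixed $\kappa\in(0,\frac12]$, and the penalty parameter is increased as in Step 2 whenever $\pi_k^{trial}>\pi_{k-1}$.*

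*(b) Test II is replaced by a condition on the four numbers $\|\rho_k\|,\|r_k\|,\|c_k\|,\|h_k\|$ with two properties. It is invariant under multiplying $c$ by a positive constant. For some $b>0$, it holds whenever $r_k=0$, $\|c_k\|=1$, $\frac12\le\|h_k\|\le2$, and $\|\rho_k\|\le b$.*

*Proof.* For (a), use Theorem 5.1(b) with $\omega\equiv1$. By Lemma 4.1, each step is also the first GMRES iterate to satisfy (2.4).

For (b), scaling $c$ and inversely scaling the multipliers multiplies $c_k$ and $r_k$ by the same factor, and leaves $h_k$ and $\rho_k$ unchanged. The new test therefore accepts every step of the run in Theorem 5.1(b) with $\omega\equiv b$. ∎

### 5.2. Repeated Loss of Stationarity

When (3.3) fails, the updates can regain all the merit function decrease achieved by the other steps. We prescribe the iterates and then interpolate, in the manner of Cartis, Gould, and Toint [4].

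**Theorem 5.3.** *If (3.3) fails, there is a problem with $n=2$ and $t=1$, and a GMRES run satisfying Assumptions 3.1, for which $\{\lambda_k\}$ is bounded and $\limsup_k\|P_kg_k\|>0$.*

*Proof.* Fix $0<\bar D\le\nu/8$ with $(3+1/\nu)\bar D\le\pi_{-1}/2$. Let

$$\bar\theta=(1-\eta)\sigma,\qquad \hat\omega(s)=\min\{\bar D,\omega(s)/2\}.$$

Then $\sum_j\hat\omega(\bar\theta^j)^2=\infty$. Discard the powers $\bar\theta^j$ for which $\hat\omega(\bar\theta^j)^2<\bar\theta^j$, which removes a finite amount from the sum. List the remaining powers as $s_0>s_1>\cdots$, and put $\hat\omega_k=\hat\omega(s_k)$. Thus

$$s_{k+1}\le\bar\theta s_k,\qquad s_k\le\hat\omega_k^2,\qquad\hat\omega_{k+1}\le\hat\omega_k,\qquad\sum_k\hat\omega_k^2=\infty.$$

*Lengths and slopes.* We define lengths $D_k$, slopes $G_k$, and levels $U_k$, with $U_0=-1$ and $U_{k+1}=U_k+G_kD_k$. Two phases alternate, beginning with ascent.

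- In an ascent phase, $D_k=\hat\omega_k$ and $G_k=D_k/2$. The phase ends when $U_{k+1}\ge0$.
- In a descent phase, $D_k=\min\{\bar D,2D_{k-1}\}$ and $G_k=-3D_k$. The phase ends after a step with $D_k=\bar D$.

Every phase is finite. An ascent ends at a level in $[0,\bar D^2/2]$, and a descent lowers the level by an amount in $[3\bar D^2,7\bar D^2]$. Hence $\{U_k\}$ is bounded, and $G_k=-3\bar D$ infinitely often. For all $k$,

$$\hat\omega_k\le D_k\le\bar D,\qquad s_k\le D_k^2,\qquad D_{k+1}\le2D_k. \tag{5.3}$$

*The iterates.* Let $x_0=0$ and $\lambda_0=0$. Write $x_k=(\xi_k,\zeta_k)$, and prescribe

$$d_k=(D_k,-s_k),\qquad x_{k+1}=x_k+d_k,\qquad c_k=s_k,\qquad A_k=(0,1),$$

$$g_k=(G_k,V_k),\qquad f_k=U_k-\sum_{j<k}V_js_j.$$

Here $V_k=\pm D_k/\nu$, with the sign chosen so that $V_k\lambda_k\ge0$. The values $f_k$ are bounded, and $f_{k+1}-f_k=g_k^Td_k$.

The second coordinate of $h_k$ has modulus $|\lambda_k|+D_k/\nu$, so Lemma 4.1 applies with $D=D_k$. It provides $W_k$ and $\delta_k$, and we set $\lambda_{k+1}=\lambda_k+\delta_k$. The multipliers are bounded because

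$$|\lambda_{k+1}|\le D_k/\nu+\tfrac14(|\lambda_k|+D_k/\nu).$$

*Acceptance.* In an ascent phase, $r_k=0$ and $\|\rho_k\|\le2\hat\omega_k\le\omega(s_k)$, so Test II holds. In a descent phase, (5.3) and $\bar D\le\nu/8$ give

$$-g_k^Td_k=3D_k^2+V_ks_k\ge\tfrac{23}8D_k^2\ge\tfrac{17}8(D_k^2+s_k^2)\ge q_k.$$

Thus (2.3) holds for every $\pi>0$. Lemma 4.1 supplies (2.4), so Test I holds. In both phases the earlier GMRES iterates pass neither test. The unit step is accepted because, by (2.8),

$$\phi(x_{k+1};\pi_k)-\phi(x_k;\pi_k)=-\Delta_k+\pi_ks_{k+1}\le-\Delta_k+(1-\eta)\sigma\pi_ks_k\le-\eta\Delta_k.$$

*The functions.* Let $S:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$, and equal to $1$ near $1$. Given affine functions $L_k$ of one variable, define their blend on $[\xi_k,\xi_{k+1}]$ by

$$L_k+S\big((\xi-\xi_k)/D_k\big)(L_{k+1}-L_k),$$

and let it equal $L_0$ for $\xi\le0$. Since $\xi_k\to\infty$, the blend is smooth on $\mathbb R$.

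Let $F$ be the blend of $L_k(\xi)=f_k+G_k(\xi-\xi_k)$, and let $H$ be the blend of the constants $L_k=s_k-\zeta_k$. By (5.3),

$$|f_{k+1}-f_k-G_kD_k|\le D_k^2,\qquad|G_{k+1}-G_k|\le9D_k,$$

$$(s_{k+1}-\zeta_{k+1})-(s_k-\zeta_k)=s_{k+1}\le D_k^2.$$

In both cases $L_{k+1}-L_k$ is $O(D_k^2)$ on $[\xi_k,\xi_{k+1}]$ and has slope $O(D_k)$. Hence $F$, $H$, and their first two derivatives are bounded on $[0,\infty)$.

Let $\Phi$ be a smooth function on $\mathbb R^2$ that equals $1$ near the origin and is supported in the ball of radius $\frac14$. Set

$$f(x)=F(\xi)+\sum_kV_k(\zeta-\zeta_k)\,\Phi\Big(\frac{x-x_k}{D_k}\Big),\qquad c(x)=\zeta+H(\xi).$$

By (5.3), the supports of the summands are disjoint and locally finite. Their derivatives up to order two are uniformly bounded, since $|V_k|=D_k/\nu$. These functions have the prescribed values and gradients at every $x_k$. Together with their first two derivatives, they are bounded on

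$$\Omega=[0,\infty)\times\Big[-\sum_ks_k,\ 0\Big].$$

Assumptions 3.1 follow, and $\|P_kg_k\|=|G_k|=3\bar D$ infinitely often. ∎

### 5.3. Slow Convergence

Large penalty parameters are known to impede progress along curved constraints; see, e.g., [5]. On a helix we can quantify this effect for every sequence of acceptable steps. For $\varepsilon\in(0,1)$ consider

$$\min_{(\xi,w)\in\mathbb R\times\mathbb R^2}\ 4\sin(\varepsilon\xi)\quad\text{s.t.}\quad w-e(\xi)=0,\qquad e(\xi)=(\cos\xi,\sin\xi). \tag{5.4}$$

Put $M_0=5+8/\pi_{-1}$.

**Lemma 5.4.** *Consider any run on (5.4) with $\xi_0=0$, $s_0\le1$, $\|\lambda_0\|\le3$, and the eigenvalues of all $W_k$ in $[\frac14,5]$. It satisfies Assumptions 3.1 with $M=M_0$. If $\chi_N\le\varepsilon$, then $N\ge\pi_0/(C\varepsilon^2)$.*

*Proof.* As in [3], we use a shifted and scaled merit function. By (2.7), $(f_k+4)/\pi_k+s_k$ is nonincreasing, so $s_k\le1+8/\pi_{-1}$. The singular values of $A=[-e'(\xi),\ I]$ are $1$ and $\sqrt2$. The remaining assumptions are immediate, with $\Omega=\mathbb R^3$.

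Lemma 3.3 gives $\pi_ks_k\le C$, and therefore

$$\tfrac18\|d_k\|^2\le q_k\le\Delta_k\le4\|d_k\|+C.$$

Thus $\|d_k\|$ and $m_k:=s_k+\|r_k\|$ are at most $C$.

Let $\ell_k=|\xi_{k+1}-\xi_k|$ and $L=\sum_{k<N}\ell_k$. Whenever $|\xi_k|\le1/\varepsilon$, we have $\|P_kg_k\|=2\sqrt2\,\varepsilon|\cos(\varepsilon\xi_k)|>\varepsilon$. Hence $L>1/\varepsilon$. Dividing (2.7) by $\pi_k$ and using (2.8), we find

$$\tfrac13\eta\sigma\alpha_km_k\le s_k-s_{k+1}+4\varepsilon\ell_k/\pi_0.$$

Sum over $k<N$, and use $s_0\le C/\pi_0\le C\varepsilon L/\pi_0$. This gives

$$s_0+s_N+\sum_{k<N}\alpha_km_k\le C\varepsilon L/\pi_0. \tag{5.5}$$

Write $d_k=(d_k^\xi,d_k^w)$. We have $d_k^w=e'(\xi_k)d_k^\xi+r_k-c_k$ and $w_k=e(\xi_k)+c_k$. Since $e$ and $e'$ are orthonormal,

$$|w_k^Td_k^w|\le m_k+s_k\|d_k^w\|\le Cm_k,\qquad \ell_k\le\alpha_k\|d_k^w\|+\alpha_km_k.$$

Expanding $\|w_k+\alpha_kd_k^w\|^2$ now yields

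$$\ell_k^2\le2\big(\|w_{k+1}\|^2-\|w_k\|^2\big)+C\alpha_km_k.$$

As $|\,\|w_k\|^2-1|\le Cs_k$, summation and (5.5) give $\sum_{k<N}\ell_k^2\le C\varepsilon L/\pi_0$. By the Cauchy–Schwarz inequality, $L^2\le NC\varepsilon L/\pi_0$. The claim follows from $L>1/\varepsilon$. ∎

A single GMRES step can make $\pi_0$ as large, up to a constant factor, as Lemma 3.3 allows.

**Theorem 5.5.** *Let $M\ge M_0$. For every $\omega$ and every $0<\varepsilon\le\min\{\nu/6,\pi_{-1}/8\}$,*

$$N(\varepsilon)\ge C^{-1}\varepsilon^{-2}\,\Pi(12\varepsilon).$$

*This remains true if the supremum defining $N(\varepsilon)$ is restricted to GMRES runs on (5.4).*

*Proof.* The GMRES run with $x_0=(0,1,0)$, $\lambda_0=0$, and $W_k=I$ gives $N(\varepsilon)\ge1/(C\varepsilon^2)$ by Lemma 5.4. Also, $\omega(s)^2/s\le C$ on $[\nu,1]$. It therefore suffices to take $s\in(0,\nu]$ with $\omega(s)\ge12\varepsilon$, and to construct a GMRES run as in Lemma 5.4 with $\pi_0\ge\omega(s)^2/(Cs)$.

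Start from $x_0=(0,1+s,0)$ and $\lambda_0=(1,2\varepsilon)$. Use the basis

$$e_1=(1,0,1)/\sqrt2,\qquad e_2=(0,1,0),\qquad e_3=(-1,0,1)/\sqrt2.$$

The rows of $A_0$ are $e_2^T$ and $\sqrt2e_3^T$. Moreover, $c_0=(s,0)$, $h_0=2\sqrt2\,\varepsilon e_1+e_2$, and $\|g_0\|=4\varepsilon$.

Put $D=\min\{\nu,\omega(s)/2\}\ge6\varepsilon$. Define $W_0$ on $\operatorname{span}\{e_1,e_2\}$ by Lemma 4.1, and let $W_0e_3=e_3$. The subspace $\operatorname{span}\{e_1,e_2\}\times(\mathbb R\times\{0\})$ contains $(h_0,c_0)$ and is invariant under the matrix in (2.1). The GMRES iterates are thus those of Lemma 4.1.

The accepted step has $d_0=De_1-se_2$ and passes Test II. Since $g_0^Td_0>0$ and $q_0\ge D^2/8$,

$$\pi_0\ge\frac{D^2}{8s}\ge\frac{\omega(s)^2}{Cs},$$

where the last inequality uses $\omega(s)\le\omega(1)$. Continue the GMRES run with $W_k=I$ and apply Lemma 5.4. ∎

By Lemma 5.4, the same delay occurs even if every linear system after the first is solved exactly.

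### 5.4. The Thresholds

Combining the examples with §3 gives our main result.

**Theorem 5.6.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Consider all runs of Algorithm A($\omega$) that satisfy Assumptions 3.1, and define $N(\varepsilon)$ with a fixed $M\ge M_0$.*

*(a) The following are equivalent:*

- *$\omega(s)=O(\sqrt s)$ as $s\downarrow0$;*
- *$\{\pi_k\}$ is bounded in every run;*
- *$(h_k,c_k)\to0$ in every run;*
- *$N(\varepsilon)=O(\varepsilon^{-2})$ as $\varepsilon\downarrow0$.*

*(b) $\chi_k\to0$ in every run if and only if $\int_0^1\omega(s)^2\,ds/s<\infty$.*

*(c) $\liminf_k\chi_k=0$ in every run if and only if $\omega(0+)=0$.*

*(d) If $\omega(s)=\beta s^p$ with $\beta,p>0$, then $N(\varepsilon)=\Theta(\varepsilon^{-\max\{2,1/p\}})$.*

*All four statements remain true when attention is restricted to GMRES runs on $C^\infty$ problems with $n\le3$ and with the eigenvalues of $W_k$ in $[\frac14,5]$.*

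*Proof.* The function $\Pi$ is bounded if and only if $\omega(s)=O(\sqrt s)$. Part (a) therefore follows from Theorems 3.8(a), 3.9, 5.1(a), and 5.5. Part (b) follows from Theorems 3.8(b) and 5.3, and part (c) from Theorems 3.8(c) and 5.1(b).

In (d), condition (3.3) holds. The function $\Pi$ is bounded for $p\ge\frac12$. For $p<\frac12$ and small $\varepsilon$, it equals $\beta^{1/p}\varepsilon^{2-1/p}$. Apply Theorems 3.9 and 5.5. ∎

## 6. Final Remarks

We have determined how far the dual residual bound of [2] can be relaxed. It may be replaced by

$$\|\rho_k\|\le\beta\max\{\|c_k\|,\|c_k\|^{1/2}\}$$

without losing the global convergence theorem or the $O(\varepsilon^{-2})$ complexity. No monotone tolerance of larger order near zero retains either property. Corollary 5.2(b) shows that the scale dependence cannot be removed by a test based only on the four current norms, if that test tolerates a uniformly small dual residual. Tests that use other information, such as a step decomposition, lie outside that statement.

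Theorem 3.8(a) also shows that bounded multipliers are a consequence of the other hypotheses of [2] when $\kappa<1$. This uses boundedness of $\{W_k\}$, which need not be automatic when exact Hessians are employed.

The examples are worst-case constructions in exact arithmetic, and we make no claim that their behavior is typical. The matrices $W_k$ in the GMRES runs are well conditioned, but they are chosen for the purpose. We have not determined whether the same thresholds hold when GMRES steps and exact Hessians are both required.

Finally, two features of the examples reflect the positive results. In Theorem 5.1(a) it is the multipliers that stall while the primal iterates converge, and Theorem 3.8(b) excludes a failure of primal stationarity whenever (3.3) holds. In Theorem 5.3 the iterates are unbounded, as the assumptions of [2] permit. By Theorem 3.8(d), this is unavoidable for $C^\infty$ problems with bounded multipliers and $\omega(0+)=0$.
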